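\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eu}{\mathrm{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vep}{\varepsilon}
\renewcommand{\phi}{\varphi}
\numberwithin{equation}{section}

\title[The Euclidean algorithm in the block spin Potts model]{The Euclidean algorithm and a cascade of phase transitions in the balanced block spin Potts model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\subjclass{Primary 82B26, Secondary 60F10, 82B20}
\keywords{block spin Potts model, first order phase transition, continued fraction, transportation polytope}

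\begin{abstract}
We study the block spin Potts model with $s$ blocks of equal size and $q$ colors, conditioned on all colors being equally frequent. The conditioned model is symmetric in $s$ and $q$. For all $3\le s\le q$ we find its critical temperature and its ground states. Our main result is that, if the continued fraction $q/s=[a_1;a_2,\dots,a_L]$ is fixed and $s$ is large enough, then there are exactly $1+a_2+\dots+a_L$ phase transitions, all of first order. We locate them asymptotically and show that, as the temperature decreases, the equilibria carry out the Euclidean algorithm on $q$ and $s$. If $q/s$ tends to an irrational number, the same holds for any fixed number of steps of the algorithm, so that the number of transitions diverges.
\end{abstract}

\maketitle

\section{Introduction}

In a block spin model the particles of a mean-field system are divided into groups, and the coupling of two particles depends on whether they share a group. With Ising spins, such models have been studied both in statistical mechanics and in statistics, see e.\,g.\ \cite{GC08}, \cite{BRS19}. The version with $s$ blocks and $q\ge3$ colors is due to Kn\"opfel, L\"owe and Sambale \cite{KLS20}, and two blocks were treated independently by Liu \cite{Liu20}. Later work deals with fluctuations \cite{JLS22} and with Glauber dynamics \cite{Mun24}, \cite{Jon26}.

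For blocks of equal size, the blocks leave no trace in equilibrium. It is shown in \cite{KLS20} that all of them have the same color frequencies, and that there is a single phase transition, that of the Curie--Weiss Potts model. At low temperature one color wins everywhere.

In this note we ask what happens if no color is allowed to win, i.\,e.\ if we condition on the event that each color is used by exactly the fraction $1/q$ of the particles. This is the natural ensemble when the colors are conserved, for instance when $q$ populations of equal size are distributed over $s$ districts (cf.\ \cite{GBLJ09} for a block model of segregation). Each block would still like to be monochromatic, but now the blocks have to share the colors.

The answer turns out to be arithmetic. Let $s\le q$, which is no restriction by a duality between blocks and colors. If $q/s=[a_1;a_2,\dots,a_L]$ is fixed and $s$ is sufficiently large, we prove that the conditioned model has exactly
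\[
1+a_2+\dots+a_L
\]
phase transitions, all of first order (Theorem \ref{thm:main}). Thus for large $s$ there is one transition if $q/s=2$, there are three if $q/s=3/2$, six if $q/s=13/8$, and $101$ if $q/s=101/100$. The Euclidean algorithm cuts the $s\times q$ matrix of block magnetizations into $a_1+\dots+a_L$ squares. On cooling, the $a_1$ largest squares order simultaneously, and the others follow one at a time. Squares of the same size order at temperatures that differ by an amount polynomially small in $s$, which we compute to leading order. If $q/s$ tends to an irrational number, we obtain the same picture for any fixed number of steps of the algorithm. The critical temperature and the ground states are found for all $3\le s\le q$.

Our task is to maximize entropy plus a multiple of the squared Frobenius norm over matrices with uniform margins. The closest earlier results we know of come from graph coloring. For a related functional, Achlioptas and Naor \cite{AN05} gave a range of parameters in which the constant matrix is optimal, and Nir and P\'erez-Gim\'enez \cite{NP21} extended this to rectangular matrices. The device of dropping one family of constraints, which gives our critical temperature, is taken from \cite{AN05}. Unless $s$ divides $q$, it loses information below that temperature, which is where the cascade takes place. The matrices that appear as ground states are known as well. They are the output of the greedy coupling algorithm of \cite{KDVH17} for uniform marginals, and they are examples of the arrays of minimal support studied in \cite{Lou23}. For the maximization of sums of squares with given margins see \cite{Mes90}, and for majorization of couplings see \cite{CGV19}. We prove the extremal property that we need, together with a stability estimate.

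Section 2 introduces the model. Section 3 gives a large deviation principle and the critical temperature, and Section 4 treats the ground states. In Section 5 we show that for large $s$ every equilibrium is close to an intermediate stage of the Euclidean algorithm. The transitions are counted in Section 6.

\section{The model}

Let $s,q\ge3$, let $N$ be a multiple of $sq$, and split $\{1,\dots,N\}$ into blocks $S_1,\dots,S_s$ of size $N/s$. Write $i\sim j$ if $i$ and $j$ lie in the same block. For $0<\alpha<\beta$, the Hamiltonian of \cite{KLS20} is
\[
H_N(\omega)=-\frac{\beta}{2N}\sum_{i\sim j}\mathbf 1_{\omega_i=\omega_j}-\frac{\alpha}{2N}\sum_{i\not\sim j}\mathbf 1_{\omega_i=\omega_j},\qquad\omega\in\{1,\dots,q\}^N.
\]
The \emph{balanced model} is the probability measure proportional to $\exp(-H_N)$ on the configurations in which each color occurs exactly $N/q$ times.

Let $b_{k,c}$ be the number of spins of color $c$ in $S_k$. Then
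\[
-H_N=\frac{\beta-\alpha}{2N}\sum_{k,c}b_{k,c}^2+\frac{\alpha}{2N}\sum_c\Big(\sum_kb_{k,c}\Big)^2,
\]
and the last term is constant on balanced configurations. Hence the matrix $B=(b_{k,c})$ ranges over the non-negative integer matrices with row sums $N/s$ and column sums $N/q$, with probabilities proportional to
\begin{equation}\label{eq:law}
\prod_{k,c}\frac1{b_{k,c}!}\exp\Big(\frac{\beta-\alpha}{2N}\,b_{k,c}^2\Big).
\end{equation}
So transposition takes the law of $B$ for $s$ blocks and $q$ colors to its law for $q$ blocks and $s$ colors. From now on we assume $s\le q$, and we put
\[
t:=\frac{\beta-\alpha}{q},\qquad X_N:=\frac qN\,B .
\]
The matrix $X_N$ lies in the polytope $\cP$ of non-negative $s\times q$ matrices with row sums $q/s$ and column sums $1$. Positions in a matrix are denoted by $e$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise $\ell^2$, $\ell^1$ and $\ell^\infty$ norms.

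\section{A large deviation principle and the critical temperature}

For a non-negative matrix $X$ define
\[
F(X):=\sum_e\phi(X_e),\qquad\phi(w):=\frac t2w^2-w\log w,
\]
and let $f(t):=\max_{\cP}F$. The maximizers are called \emph{equilibria}.

\begin{proposition}\label{prop:ldp}
As $N\to\infty$, the matrix $X_N$ obeys a large deviation principle on $\cP$ with speed $N$ and rate function $(f(t)-F)/q$.
\end{proposition}

\begin{proof}
By Stirling's formula, \eqref{eq:law} equals $\exp(NF(X_N)/q+O(\log N))$ up to a factor independent of $B$. There are polynomially many values of $B$. A matrix with integer row and column sums can be rounded entrywise without changing these sums, so every point of $\cP$ is within $q/N$ of a value of $X_N$. Since $F$ is continuous, the claim follows.
\end{proof}

A \emph{phase transition} is a point $t>0$ at which $f$ is not real analytic. It is of \emph{first order} if $f$ is not differentiable there. The function $f$ is convex, and $\|X\|^2/2$ is a subgradient at $t$ for every equilibrium $X$. Equilibria have positive entries, because $\phi'(0+)=\infty$ and we may move towards the constant matrix.

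Let us recall the solution of the Curie--Weiss Potts model with $s\ge3$ colors \cite{EW90}. Put $\zeta_s:=2\frac{s-1}{s-2}\log(s-1)$ and maximize $\sum_k\phi(v_k)$ over probability vectors $v\in\mathbb R^s$. For $t<\zeta_s$ the only maximizer is the uniform vector. For $t>\zeta_s$ the maximizers are the $s$ permutations of a vector $(x,y,\dots,y)$ with $x>y$, which we call \emph{ordered}. At $t=\zeta_s$ the maximizers are the uniform vector and the ordered vectors with $x=1-1/s$.

\begin{thm}\label{thm:first}
Let $3\le s\le q$. For $t<\zeta_s$ the only equilibrium is the constant matrix. At $t=\zeta_s$ the equilibria are the matrices whose columns are uniform or ordered, with each row containing the same number $i\in\{0,\dots,\lfloor q/s\rfloor\}$ of large entries. In particular, the first phase transition occurs at $\beta-\alpha=q\zeta_s$ and is of first order.
\end{thm}

\begin{proof}
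Drop the row constraints. Then the columns can be maximized separately. A matrix made of maximizing columns has equal row sums if and only if all rows contain the same number of large entries. For $t\le\zeta_s$ such matrices exist, so they are the equilibria. Thus $f$ is affine on $(0,\zeta_s]$, and at $\zeta_s$ there are equilibria with different norms.
\end{proof}

\section{Ground states and the Euclidean algorithm}

Write the Euclidean algorithm as
\[
n_0=q,\quad n_1=s,\quad n_{j-1}=a_jn_j+n_{j+1}\quad(1\le j\le L),\quad n_{L+1}=0,
\]
so that $q/s=[a_1;a_2,\dots,a_L]$, and put $r_j:=n_j/s$.

Rows and columns are called \emph{lines}. The \emph{capacity} of a row is $r_0$ and that of a column is $r_1=1$. A \emph{plan} is a non-negative $s\times q$ matrix $W$ whose line sums do not exceed the capacities. The \emph{residual} $d_v(W)$ of a line $v$ is its capacity minus its sum. The residuals of the rows add up to $R(W):=q-\|W\|_1$, and so do those of the columns. We regard a plan as a weighted bipartite graph on the lines, whose edges are the positive entries. Isolated lines count as components.

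We now build plans in steps, starting from $W=0$. Before step $j$, the lines with positive residual are $n_j$ lines of one kind (rows or columns) with residual $r_{j-1}$, called \emph{hubs}, and $n_{j-1}$ lines of the other kind with residual $r_j$, called \emph{satellites}. For $j=1$ the hubs are the rows. To \emph{attach} a satellite to a hub means to put $r_j$ at their intersection. A \emph{$j$-forest} is any plan obtained by attaching some satellites, each at most once and at most $a_j$ to each hub. It is a \emph{$(j,i)$-forest} if every hub receives exactly $i$ satellites, and it is \emph{complete} if $i=a_j$.

Step $j+1$ starts from a complete $j$-forest. Its hubs are the $n_{j+1}$ unattached satellites of step $j$, and its satellites are the hubs of step $j$. Thus $(j,a_j)$-forests and $(j+1,0)$-forests are the same. Complete $L$-forests belong to $\cP$, and we call them \emph{Euclid matrices}.

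The following properties are immediate by induction.
\begin{enumerate}
\item[(P1)] Each component of a $j$-forest is a tree, rooted at a hub or at an unattached satellite. All other lines have residual $0$. The weights increase strictly along every path leading away from the root.
\item[(P2)] Before step $j$ all hubs carry isomorphic trees, and so do all satellites. The edges at a hub come from steps $l\le j-2$. For $j\ge2$ each satellite has exactly $a_{j-1}$ edges of weight $r_{j-1}$.
\end{enumerate}
In particular, any two $(j,i)$-forests differ by permutations of rows and columns.

\begin{proposition}\label{prop:major}
For every plan $W$ and $2\le j\le L$,
\begin{equation}\label{eq:major}
\Lambda_j(W):=\sum_e(W_e-r_j)_+\le\Lambda_j^*:=\sum_{l<j}a_ln_l(r_l-r_j).
\end{equation}
Consequently, Euclid matrices maximize $\sum_eg(X_e)$ on $\cP$ for every convex function $g$ on $[0,1]$.
\end{proposition}

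\begin{proof}
The \emph{type} of a set of lines is the pair (number of rows, number of columns). Let $\mathbf u_j$ and $\mathbf v_j$ be the types of the trees of a hub and of a satellite before step $j$. Then $\mathbf u_1=(1,0)$, $\mathbf v_1=(0,1)$, $\mathbf u_{j+1}=\mathbf v_j$ and $\mathbf v_{j+1}=\mathbf u_j+a_j\mathbf v_j$. So $\mathbf u_j,\mathbf v_j$ are non-negative and form a basis of $\mathbb Z^2$.

Keep only the edges with $W_e>r_j$, and let $T$ be a component with $|T|$ lines and type $x\mathbf u_j+y\mathbf v_j$. Let $\gamma(T)$ be the total capacity of its lines of the same kind as the satellites. Its other lines have total capacity $\gamma(T)-(yr_j-xr_{j-1})$, because this is true for the two basic trees by (P1). At least one of the integers $x,y$ is positive, and therefore
\[
(yr_j-xr_{j-1})_+\ge r_j(1-x).
\]
Indeed, this is trivial for $x\ge1$, and otherwise $y\ge1$ and $r_{j-1}\ge r_j$. The total weight of $T$ is at most the smaller of the two capacities, and $T$ has at least $|T|-1$ edges. Hence
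\[
\sum_{e\in T}(W_e-r_j)\le\gamma(T)+r_j(x-|T|).
\]
The right-hand side is linear in the type of $T$, so its sum over all components does not depend on $W$. Equality holds for the two basic trees. The sum therefore equals the value of $\Lambda_j$ at a $(j,0)$-forest, which is $\Lambda_j^*$.

A convex $g$ lies below its piecewise linear interpolant at $0,r_L,\dots,r_1$. This interpolant is an affine function plus a non-negative combination of the functions $(w-r_j)_+$, $2\le j\le L$. The second claim follows.
\end{proof}

For the rest of this note $(s,q)$ runs through a sequence with $s\to\infty$ which satisfies one of the following assumptions.
\begin{enumerate}
\item[(R)] The ratio $q/s=\vartheta\ge1$ is a fixed rational number. We put $J:=L$.
\item[(I)] The ratio $q/s$ tends to an irrational number $\vartheta>1$, and $J\ge1$ is a fixed integer.
\end{enumerate}
Under (R) the $a_j$ and $r_j$ do not depend on $s$. Under (I), $a_1,\dots,a_{J+1}$ are eventually the partial quotients of $\vartheta$, and $r_0,\dots,r_{J+1}$ have distinct positive limits. A \emph{forest} is a $j$-forest with $j\le J$. The letters $c,C$ denote positive constants depending only on $\vartheta$ and $J$, and $s$ is assumed to be large. Note that components of forests have at most $C$ lines.

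We need a stable version of Proposition \ref{prop:major} for the functional
\[
E_\theta(W):=\sum_eW_e(W_e-\theta).
\]

\begin{lemma}\label{lem:stable}
There is a constant $c_0\in(0,r_J/4)$ with the following property. Let $\theta\le1+c_0$, and under (I) let also $\theta\ge r_J-c_0$. Then for every plan $W$ there is a forest $W^*$ with
\begin{equation}\label{eq:stable}
E_\theta(W^*)-E_\theta(W)\ge c\,\|W-W^*\|_1 .
\end{equation}
If $\theta<r_J/2$, which is possible only under (R), then $W^*$ can be taken to be a Euclid matrix.
\end{lemma}

\begin{proof}
First let $\theta=r_j$ with $j\le J$. Call $0,r_j,\dots,r_1$ the nodes. The interpolant of $w(w-r_j)$ at the nodes is $\sum_{l=2}^j\lambda_l(w-r_l)_+$ with $\lambda_l\ge c$. It exceeds $w(w-r_j)$ by at least $c$ times the distance from $w$ to the nodes. All $j$-forests have the same value $E^*=\sum_l\lambda_l\Lambda_l^*$ of $E_{r_j}$, and by \eqref{eq:major}
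\[
D:=E^*-E_{r_j}(W)\ge c\sum_e\operatorname{dist}(W_e,\text{nodes})+c\sum_{l=2}^j|\Lambda_l^*-\Lambda_l(W)|.
\]
We turn $W$ into a $j$-forest by changes of total size at most $CD$.

Round each entry to the nearest node. A line that now exceeds its capacity does so by at least $c$. Under (R) this is because all numbers involved are multiples of $r_L$. Under (I) an excess in $(0,1]$ has the form $xr_0+y$ with $(x,y)\ne0$ in a fixed finite subset of $\mathbb Z^2$, and $x\vartheta+y\neq0$. As the total excess is at most $CD$, erasing the entries of the overloaded lines costs at most $CD$.

We now have a plan with values in the nodes and with $|\Lambda_l-\Lambda_l^*|\le CD$ for $2\le l\le j$. This triangular system shows that, for $l<j$, the number of entries equal to $r_l$ differs from $a_ln_l$ by at most $CD$. Proceed inductively for $l=1,\dots,j$. If the entries larger than $r_l$ form an $(l,0)$-forest, then the capacities force the entries of size at least $r_l$ to form an $l$-forest. If $l<j$, complete it by adding at most $CD$ entries, and erase all entries smaller than $r_l$ on the lines through the new ones. This keeps the matrix a plan, and it changes the matrix and the counts by at most $CD$. At $l=j$ we arrive at a $j$-forest $W^*$ satisfying \eqref{eq:stable}.

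Passing from $r_j$ to $\theta$ changes the left-hand side of \eqref{eq:stable} by at most $|\theta-r_j|\,\|W-W^*\|_1$. So the same $W^*$ works for $|\theta-r_j|\le c_0$ if $c_0$ is small.

In the remaining case let $j$ be the largest index with $r_j>\theta$. Take $W^*$ as above and extend it to a complete $j$-forest $W^{**}$. Put $m:=\|W^{**}\|_1-\|W\|_1$. The function $D(x):=E_x(W^{**})-E_x(W)$ is affine with slope $-m$, and
\[
\|W-W^{**}\|_1\le2\|W-W^*\|_1+m\le CD(r_j)+m .
\]
If $m\ge0$, then $D(\theta)\ge D(r_j)+c_0m$. If $m<0$, then $W^{**}$ is not a Euclid matrix, so $j<J$ and $\theta>r_{j+1}+c_0$. Since $W^{**}$ is a $(j+1)$-forest, $D(r_{j+1})\ge0$, whence $D(\theta)\ge c_0D(r_j)$. In both cases $W^{**}$ satisfies \eqref{eq:stable}.
\end{proof}

\begin{rem}
Under (R) this proof does not use that $s$ is large. Taking $\theta=0$, we see that for all $s\le q$ the ground states, i.\,e.\ the maximizers of $\|X\|^2$ on $\cP$, are exactly the Euclid matrices.
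\end{rem}

\section{Equilibria for many blocks and colors}

Put
\[
t_j:=\frac{2s}{n_j}\log n_j .
\]
Let $I:=[\zeta_s,\infty)$ under (R) and $I:=[\zeta_s,t_J+1]$ under (I). All estimates below are uniform in $t\in I$. Note that $t\ge\log s$ there. A quantity is \emph{negligible} if it is $O(\eu^{-c't})$ for some fixed $c'>0$, and $\vep$ stands for negligible quantities.

We will split an equilibrium into a few large entries and a diffuse remainder. To a plan $W$ with residuals $d_v$ and $R=R(W)$ we associate the matrix $P(W)$ with entry $d_ud_v/R$ in row $u$ and column $v$, and $P(W):=0$ if $R=0$. Then $W+P(W)\in\cP$. Define
\begin{align*}
\cS(W)&:=-\sum_eW_e\log W_e-\sum_vd_v\log d_v,\\
\Psi(W)&:=\frac t2\|W\|^2+\cS(W)+R\log R,
\end{align*}
so that $F(W)+F(P(W))=\Psi(W)+\frac t2\|P(W)\|^2$. We also use
\[
h(y,p):=y\log\frac yp-y+p=(y-p)^2\int_0^1\frac{1-x}{p+x(y-p)}\,dx\ge0 .
\]

\begin{lemma}\label{lem:psi}
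Let $W,W'$ be plans with $R=R(W)>0$ and $R'=R(W')$, and let $\theta:=2\log(\eu R)/t$.
\begin{enumerate}
\item $\Psi(W')-\Psi(W)=\frac t2\big(E_\theta(W')-E_\theta(W)\big)+\cS(W')-\cS(W)+h(R',R)$.
\item $\|P(W)\|\le C$, $\|P(W)\|_\infty\le C/R$, and
\[
\big|\|P(W')\|^2-\|P(W)\|^2\big|\le C\|W'-W\|_1/R .
\]
\item If $W'$ has the same edges as a forest $W^*$ and $\|W'-W^*\|_\infty$ is negligible, then $f(t)\ge\Psi(W')+\frac t2\|P(W')\|^2-\vep$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use $R'\log R'-R\log R=h(R',R)+(R'-R)\log(\eu R)$ and $R'-R=\|W\|_1-\|W'\|_1$.

For (2), note that $\|P(W)\|^2$ is the product of the two ratios $\sum_vd_v^2/R$, taken over the rows and over the columns. Each is at most $r_0$. When $W$ is replaced by $W'$, numerator and denominator change by at most $C\|W'-W\|_1$.

For (3), let $P'=P(W')$. By (P1) each edge of $W'$ has an endpoint with negligible residual. The degrees are bounded, so the sum of $P'_e$ over the edges of $W'$ is negligible. For $w+p\le1$ we have $\phi(w+p)\ge\phi(w)+\phi(p)-p\log(\eu/p)$. There are at most $s+q$ edges, so Jensen's inequality and $\log s\le t$ give $F(W'+P')\ge F(W')+F(P')-\vep$.
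\end{proof}

\begin{proposition}\label{prop:local}
Let $t\in I$ and let $X$ be an equilibrium. Then there is a $(j,i)$-forest $W^*$ with $j\le J$ such that $\|X-W^*\|_\infty$ is negligible and $f(t)\le\Psi(W^*)+o(s)$.
\end{proposition}

\begin{proof}
Fix a small $\kappa\in(0,r_J/2)$, to be chosen below. In this proof $c,C$ do not depend on $\kappa$, while $O(\cdot)$, $\vep$ and the required size of $s$ may. Put $\delta:=\kappa/5$ and $\eta:=\eu^{-\kappa t}$. Let $W$ consist of the entries of $X$ that are at least $\delta$, and put
\[
Y:=X-W,\qquad P:=P(W),\qquad R:=R(W),\qquad\theta:=2\log(\eu R)/t .
\]
All residuals of $W$ are positive, since $X$ is positive and every line has an entry below $\delta$. The matrices $Y$ and $P$ have the same line sums, so $\sum_eY_e\log P_e=\sum_eP_e\log P_e$. Therefore
\begin{equation}\label{eq:split}
f(t)=F(W)+F(Y)=\Psi(W)+\frac t2\|Y\|^2-\sum_eh(Y_e,P_e).
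\end{equation}

\emph{Step 1: Lemma \ref{lem:stable} applies to $\theta$.} From $R\le q$ and $t\ge\zeta_s$ we get $\theta\le1+o(1)$. Under (I), let $V$ be a complete $J$-forest, so that $R(V)=n_Jr_{J+1}\ge cs$. A Euclid matrix extending $V$ has only entries of size at most $r_{J+1}$ outside $V$. So Proposition \ref{prop:major} gives $\|X\|^2\le\|V\|^2+r_{J+1}R(V)$. By Lemma \ref{lem:psi}(3) and \eqref{eq:split},
\[
\frac t2\|V\|^2+R(V)\log s-O(s)\le f(t)\le\frac t2\|X\|^2+R\log s+O(s).
\]
As $tr_{J+1}/2\le(r_{J+1}/r_J)\log s+C$, it follows that $R\ge cs$. Hence $\theta\ge r_J-o(1)$.

\emph{Step 2: the diffuse part when $\theta\ge\kappa$.} In this case $P_e\le C/R\le C\eu^{-\kappa t/2}$, and so $h(\delta,P_e)\ge\delta(\kappa t/2-O(1))\ge2t\delta^2$. The ratio $h(y,p)/(y-p)^2$ decreases in $y$. Thus $h(Y_e,P_e)\ge2t(Y_e-P_e)^2$ for all $e$. Moreover, Young's inequality $a(y-p)\le h(y,p)+p(\eu^a-1-a)$ with $a=2tP_e$ gives
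\[
tP_e(Y_e-P_e)\le\tfrac12h(Y_e,P_e)+2t^2P_e^3 ,
\]
and $\sum_eP_e^3\le C/R$. Expanding $\|Y\|^2$ around $P$ in \eqref{eq:split}, we obtain
\[
f(t)\le\Psi(W)+\frac t2\|P\|^2-\frac t2\|Y-P\|^2+\vep .
\]
By Lemma \ref{lem:psi}(2) and (3), every plan $W'$ as in Lemma \ref{lem:psi}(3) therefore satisfies
\begin{equation}\label{eq:compare}
\Psi(W')-\Psi(W)+\frac t2\|Y-P\|^2\le\vep\,(1+\|W'-W\|_1).
\end{equation}

\emph{Step 3: $W$ is close to a forest.} Call a component of $W$ \emph{clean} if changing its weights by at most $\eta$ each turns it into a component of some forest. Let $\overline W$ be the plan obtained by making these changes in all clean components. Apply Lemma \ref{lem:stable} to $\overline W$ to get a forest $W^*$, and put $\Delta:=\|\overline W-W^*\|_1$.

Set aside the clean components which after the change are components of $W^*$, with the same weights. Let $U$ be the set of the remaining lines. It is a union of components of $W$, and also of $W^*$. Let $W'$ be the plan equal to $W^*$ on $U$ and to $W$ elsewhere. It has the edges of $W^*$, and $\|W'-W^*\|_\infty\le\eta$.

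Each clean component in $U$ has a line containing an entry with $|\overline W_e-W^*_e|\ge c$. So there are at most $C\Delta$ of them, and $\|W'-W\|_1\le\Delta+C\eta\Delta\le2\Delta$. For the same reason \eqref{eq:stable} gives
\begin{equation}\label{eq:gainE}
E_\theta(W')-E_\theta(W)\ge c\Delta-C\eta\Delta .
\end{equation}
This holds uniformly also for $\theta<0$. Indeed, passing to $\overline W$ cannot decrease the total weight of a clean component, because by (P1) it saturates all lines of one kind in that component.

Each component of $W^*$ in $U$ has a line containing an entry with $|\overline W_e-W_e^*|>\eta$, since otherwise it would have been set aside. Hence $|U|\le C\Delta/\eta$. Also, at most $\Delta/\delta$ edges of $W$ are not edges of $W^*$. So $\cS(W')$ and $\cS(W)$ differ in at most $C\Delta/\eta$ terms. Integrating $|1+\log x|$ shows that for $x,y\in[0,r_0]$
\[
|x\log x-y\log y|\le|x-y|\big(C+\log(1/\eta)\big)+\eta .
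\]
It follows that $|\cS(W')-\cS(W)|\le C\Delta(1+\kappa t)$. For small $\kappa$, Lemma \ref{lem:psi}(1) and \eqref{eq:gainE} now yield
\begin{equation}\label{eq:gain}
\Psi(W')-\Psi(W)\ge ct\Delta .
\end{equation}

If $\theta\ge\kappa$, then \eqref{eq:compare} and \eqref{eq:gain} show that $\Delta$ and $\|Y-P\|$ are negligible, and hence so is $\|Y\|_\infty$.

If $\theta<\kappa$, then $W^*$ is a Euclid matrix. The residuals of $W$ in the rows of $U$ then add up to at most $2\Delta$, and each other row has residual at most $C\eta$. As $R\le\eu^{\kappa t/2}$,
\[
\|Y\|^2\le2\delta\Delta+C\eta R\le2\delta\Delta+\vep .
\]
Now \eqref{eq:split}, \eqref{eq:gain} and Lemma \ref{lem:psi}(3) give $ct\Delta\le t\delta\Delta+\vep$. For small $\kappa$, again $\Delta$ and $\|Y\|_\infty$ are negligible. We fix $\kappa$ accordingly.

In both cases $\|W-W^*\|_\infty$ and $\|X-W^*\|_\infty$ are negligible, and so $W$ and $W^*$ have the same edges. In particular $\Psi(W)=\Psi(W^*)+o(s)$. Since $\|Y\|^2\le q\|Y\|_\infty$, \eqref{eq:split} gives $f(t)\le\Psi(W^*)+o(s)$.

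\emph{Step 4: all hubs have the same number of satellites.} This is clear if $\theta<\kappa$. So let $\theta\ge\kappa$, and let $W^*$ be a $j$-forest. Consider a $j$-forest $W^\circ$ obtained from $W^*$ by $M\ge1$ attachments or detachments of satellites. Apply \eqref{eq:compare} to the plan $W'$ equal to $W^\circ$ on the components involved and to $W$ elsewhere. Both $E_\theta$ and $\cS$ are sums over components, so
\begin{equation}\label{eq:move}
\frac t2\big(E_\theta(W^\circ)-E_\theta(W^*)\big)+\cS(W^\circ)-\cS(W^*)+h(R(W'),R)\le\vep M .
\end{equation}

Suppose that the numbers of satellites at two hubs differ by at least two, and move one satellite from the fuller hub to the other. This leaves $E_\theta$ unchanged and increases $\cS$ by at least $c$, by strict concavity of $-x\log x$. That contradicts \eqref{eq:move}.

So suppose that $m_0\ge1$ hubs have $i$ satellites and the other $m_1\ge1$ hubs have $i+1$. For $0<m\le m_0$ attach one more satellite to each of $m$ hubs of the first group. For $-m_1\le m<0$ detach one from each of $|m|$ hubs of the second group. The terms with $E_\theta$ and $\cS$ in \eqref{eq:move} add up to $\sigma m$, where $\sigma$ does not depend on $m$. Furthermore $|R(W')-R|\ge r_j|m|/2$, and $h(y,p)\ge(y-p)^2/(2q)$ for $y,p\le q$. Hence
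\[
\sigma m+cm^2/s\le\vep|m|\qquad(-m_1\le m\le m_0).
\]
The choices $m=\pm1$ give $|\sigma|\le\vep$. Then a choice with $|m|\ge n_j/2$ gives a contradiction.
\end{proof}

\section{The cascade of phase transitions}

It remains to decide which $(j,i)$-forests occur. For a forest $W^*$ let
\[
K(W^*,\varrho):=\{X\in\cP:\|X-W^*\|_\infty\le\varrho\}.
\]
We write $e\in W^*$ if $e$ is an edge of $W^*$. Although $\phi$ is convex near the weights of these edges, $F$ is concave near a forest.

\begin{lemma}\label{lem:concave}
Let $X\in K(W^*,\varrho)$ and let $Z$ be a matrix with zero line sums. Then, with $0/0:=0$,
\begin{equation}\label{eq:tree}
\sum_{e\in W^*}Z_e^2\le C\varrho\sum_{e\notin W^*}\frac{Z_e^2}{X_e}.
\end{equation}
If $t\varrho$ is sufficiently small, the Hessian of $F$ along $\cP$ is negative definite at every positive $X\in K(W^*,\varrho)$.
\end{lemma}

\begin{proof}
For a line $v$ that is not a root, let $z_v$ be the sum of the $Z_e$ with $e\notin W^*$ in that line. The corresponding $X_e$ add up to at most $C\varrho$ by (P1). By the Cauchy--Schwarz inequality, $z_v^2$ is at most $C\varrho$ times the corresponding sum of $Z_e^2/X_e$. For $e\in W^*$, the entry $Z_e$ is a signed sum of the $z_v$ over the subtree below $e$. This proves \eqref{eq:tree}. It follows that
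\[
\sum_e\Big(t-\frac1{X_e}\Big)Z_e^2\le(Ct\varrho-1)\sum_{e\notin W^*}\frac{Z_e^2}{X_e},
\]
and by \eqref{eq:tree} the last sum is positive if $Z\ne0$.
\end{proof}

Let $W^{j,i}$ denote a $(j,i)$-forest. Attaching a satellite replaces its term $-d_v\log d_v$ in $\cS$ by an equal term $-W_e\log W_e$. The terms of the hubs, together with $R\log R$, add up to $R\log n_j$. Therefore
\begin{equation}\label{eq:increment}
\Psi(W^{j,i})-\Psi(W^{j,i-1})=\tfrac12n_jr_j^2\,(t-t_j),\qquad1\le i\le a_j .
\end{equation}
To this order all values of $i$ tie at $t_j$. For $j=1$ there is an exact tie at $\zeta_s$, by Theorem \ref{thm:first}. For $j\ge2$ the tie is broken by very small entries. To find them, we first construct matrices on which $F$ is exactly affine in $i$.

\begin{lemma}\label{lem:split}
Let $2\le j\le J$ and $\varrho:=(\log s)^{-2}$, and let $f_i(t)$ be the maximum of $F$ on $K(W^{j,i},\varrho)$. There are numbers $A_0(t),A_1(t)$ such that, uniformly for $|t-t_j|\le1$ and $0\le i\le a_j$,
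\[
f_i(t)=A_0(t)+iA_1(t)+n_j\,\xi\,\big(i(r_{j-1}-ir_j)+o(1)\big),
\]
where $\xi=\xi(t):=a_{j-1}\dfrac{r_{j-1}}{r_j}\,\eu^{-t(r_{j-1}-r_j)}$.
\end{lemma}

\begin{proof}
To simplify the wording we assume that the hubs are rows. Otherwise interchange the words row and column. Put $\psi(w):=w\eu^{-tw}$, so that $\phi'=-1-\log\psi$. Note that $t\varrho\to0$ and that $\eu^{-tr_j}$ is of order $s^{-2}$.

\emph{Step 1: reference matrices.} Deleting the hubs cuts $W^{j,i}$ into subtrees, which we call \emph{pieces}. The top of a piece is a column. It is an unattached (\emph{free}) satellite, an attached satellite, or a column attached at a step $l\le j-2$. For a line $v$ of a piece let $w_v^*$ be the weight of the edge to its parent, and put $w^*_v:=r_j$ for a free satellite.

Fix a piece and numbers $w_v$ with $|w_v-w_v^*|\le\varrho$. Put $x_v:=1$ for hubs, $x_v:=\psi(w_v/n_j)$ for a free satellite, and
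\[
x_v:=\psi(w_v)/x_{\mathrm{parent}(v)}
\]
for all other lines of the piece. Here $\psi(w_v)=(1+o(1))\psi(w_v^*)$. Thus $x_v=(1+o(1))/s$ for a free satellite, and $x_v\le Cs^{-2}$ for any other top. By (P1), passing from a line of the piece to a grandchild multiplies $x_v$ by at most $C\eu^{-ct}$. Hence
\begin{equation}\label{eq:smallx}
x_v\le\vep/s\qquad\text{for all columns $v$ other than free satellites.}
\end{equation}

In each such column put the entry $\psi^{-1}(x_v)\le\eu x_v$ at every hub except its parent, where $\psi$ is inverted on $[0,1/t]$. In each column these entries have a negligible sum. Working upwards from the leaves, define $w_v'$ as the capacity of $v$ minus these entries (if any) and minus the numbers $w'_u$ of its children. Then $|w_v'-w_v^*|\le\vep\le\varrho$. By Brouwer's theorem the continuous map $w\mapsto w'$ has a fixed point. The map does not involve $i$, so we may use the same fixed point for all isomorphic pieces and all $i$.

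Define $X^i$ as follows. It has the weights $w_v$ on the edges of the forest, the entries $\psi^{-1}(x_v)$ just described, and the entry $w_v/n_j$ between each free satellite $v$ and each hub. It vanishes on the set $\cZ$ of the remaining positions, which are the non-edges in rows other than hubs. All lines except possibly the hubs have the correct sums. By (P2) the hubs have equal sums, so these are correct too. Thus $X^i\in\cP$, the distance $\|X^i-W^{j,i}\|_\infty$ is negligible, and
\begin{equation}\label{eq:crit}
\psi(X^i_e)=p_e\quad(e\notin\cZ),\qquad\text{where }p_{uv}:=x_ux_v\text{ for all rows $u$ and columns $v$}.
\end{equation}
Sum $F(X^i)$ column by column. The contribution of a piece does not depend on $i$, and the number of pieces of each sort is affine in $i$. Hence $F(X^i)=A_0(t)+iA_1(t)$.

\emph{Step 2: the missing entries.} Call a row \emph{principal} if it is joined to an attached satellite by an edge of weight $r_{j-1}$. By (P2) there are $in_ja_{j-1}$ principal rows, and each has $x_u=(1+o(1))\xi/a_{j-1}$.

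Every other row that is not a hub has $x_u=o(\xi)$. This is clear for the other children of attached satellites, which have heavier edges. Children of free satellites have $x_u\le Cs\,\eu^{-tr_{j-1}}\le C\xi/s$. Children of a top attached at step $l\le j-2$ have $x_u\le C\eu^{-t(r_{l-1}-r_l)}\le C\xi/s^2$, because $r_{l-1}-r_l\ge r_{l+1}\ge r_{j-1}$. Rows further down gain another factor $C\eu^{-ct}$.

The $x_v$ of the $n_{j-1}-in_j$ free satellites add up to $r_{j-1}-ir_j+o(1)$. Let $\cZ_0\subset\cZ$ consist of the intersections of principal rows with free satellites. Using \eqref{eq:smallx}, we see that both $\sum_{\cZ}p_e$ and $\sum_{\cZ_0}p_e$ are equal to
\begin{equation}\label{eq:sigma}
n_j\,\xi\,\big(i(r_{j-1}-ir_j)+o(1)\big).
\end{equation}

\emph{Step 3: comparison.} Let $X\in K(W^{j,i},\varrho)$ and $Z:=X-X^i$. Since $Z$ has zero line sums, $\sum_eZ_e(1+\log p_e)=0$. With \eqref{eq:crit} this gives
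\begin{equation}\label{eq:expand}
F(X)-F(X^i)=\sum_{e\notin\cZ}Q_e+\sum_{e\in\cZ}X_e\Big(1+\log\frac{p_e}{X_e}+\frac t2X_e\Big),
\end{equation}
where $Q_e:=\phi(X_e)-\phi(X_e^i)-\phi'(X_e^i)Z_e$. Recall that $\phi''(w)=t-1/w$. On the edges of the forest $Q_e\le tZ_e^2/2$, and at the other positions outside $\cZ$ we have $Q_e\le-Z_e^2/(4(X_e+X_e^i))$. Apply \eqref{eq:tree} at the point $(X+X^i)/2$, and note that $Z_e^2/(X_e+X_e^i)=X_e$ on $\cZ$. We obtain
\[
F(X)-F(X^i)\le\sum_{e\in\cZ}X_e\Big(1+\log\frac{p_e}{X_e}+Ct\varrho\Big)\le\eu^{Ct\varrho}\sum_{e\in\cZ}p_e .
\]

For the lower bound take $(u,v)\in\cZ_0$. Let $v'$ be the parent of $u$, and let the hub $u'$ be the parent of $v'$. Add $p_{uv}$ to $X^i$ at $(u,v)$ and $(u',v')$, and subtract it at $(u,v')$ and $(u',v)$. Do this for all $(u,v)\in\cZ_0$. The line sums are preserved. The edges of the forest change by $O(\xi)$, which is negligible, and there $Q_e\ge0$ by convexity. The $O(s^2)$ entries between hubs and free satellites are of order $1/s$ and change by $O(\xi/s)$, so there $Q_e\ge-C\xi^2/s$. The new matrix lies in $K(W^{j,i},\varrho)$, and \eqref{eq:expand} yields
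\[
f_i(t)-F(X^i)\ge\sum_{e\in\cZ_0}p_e-Cs\xi^2 .
\]
In view of \eqref{eq:sigma}, the two bounds prove the lemma.
\end{proof}

We can now describe the phase diagram. Recall that $n_0=q$, $n_1=s,n_2,\dots$ are the remainders and $a_1,a_2,\dots$ the quotients of the Euclidean algorithm, that $t=(\beta-\alpha)/q$, and that $t_j=(2s/n_j)\log n_j$.

\begin{thm}\label{thm:main}
Let $s\to\infty$ with $q\ge s$. Assume either that $q/s=[a_1;a_2,\dots,a_L]$ is fixed, and put $J=L$ and $t_{\max}=\infty$; or that $q/s$ tends to an irrational number, and fix $J\ge1$ and put $t_{\max}=t_J+1$. Then for all sufficiently large $s$ the balanced block spin Potts model has the following properties.
\begin{enumerate}
\item There are exactly $1+a_2+\dots+a_J$ phase transitions in $(0,t_{\max})$, and all are of first order.
\item The first one is at $\zeta_s$. For $2\le j\le J$, exactly $a_j$ of them are at $t_j+o(1)$, and consecutive ones among these are at distance
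\[
(4+o(1))\,a_{j-1}\,s\,n_{j-1}\,n_j^{-2n_{j-1}/n_j}.
\]
\item On the open intervals into which the transitions divide $(\zeta_s,t_{\max})$, the equilibria are entrywise within $\eu^{-ct}$ of $(j,i)$-forests, where $c>0$ does not depend on $s$ or $t$, and $(j,i)$ is successively
\[
(1,a_1),\ (2,1),\dots,(2,a_2),\ (3,1),\dots,(J,a_J).
\]
For such $t$ the equilibria form one orbit under permutations of blocks and colors, and as $N\to\infty$ the law of $X_N$ converges to the uniform distribution on this orbit.
\end{enumerate}
\end{thm}

\begin{proof}
Call the pairs $(j,i)$ with $j\le J$ \emph{stages}, identify $(j,a_j)$ with $(j+1,0)$, and order them lexicographically. An equilibrium at $t\in I$ is of stage $(j,i)$ if it lies in $K(W^*,t^{-2})$ for some $(j,i)$-forest $W^*$. Let $I_{j,i}\subset I$ be the set of $t$ at which such an equilibrium exists. These sets are closed. By Proposition \ref{prop:local} every equilibrium has a stage.

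At stage $(j,i)$ we have $\|X\|^2=\|W^{j,i}\|^2+o(s)$, and $\|W^{j,i}\|^2$ grows by at least $cs$ from one stage to the next. Since $\|X\|^2/2$ is a subgradient of the convex function $f$, the stage is non-decreasing in $t$. So the $I_{j,i}$ are intervals, possibly empty or degenerate, which follow each other in the order of the stages. Wherever two of them meet, $f$ is not differentiable. By Theorem \ref{thm:first}, $\zeta_s\in I_{1,a_1}$, so earlier stages do not occur for $t>\zeta_s$.

Let $t$ be an interior point of $I_{j,i}$. Then all equilibria are of stage $(j,i)$. By symmetry and Lemma \ref{lem:concave}, each $(j,i)$-forest $W^*$ has exactly one equilibrium in $K(W^*,t^{-2})$. Hence the equilibria form one orbit, and the limit law follows from Proposition \ref{prop:ldp} and the symmetry of \eqref{eq:law}. By uniqueness, the equilibrium near $W^*$ depends continuously on $t$. It is a non-degenerate critical point in the relative interior of $\cP$. By the analytic implicit function theorem, $f$ is analytic at $t$.

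We claim that all stages from $(1,a_1)$ on have intervals with non-empty interior. For $t\in I_{j,i}$, Proposition \ref{prop:local} and Lemma \ref{lem:psi}(3) give $\Psi(W^{j,i})\ge\Psi(W^*)-o(s)$ for all forests $W^*$. By \eqref{eq:increment}, this implies
\begin{equation}\label{eq:where}
t\ge t_j-o(1)\ \text{ if }i\ge1,\qquad t\le t_j+o(1)\ \text{ if }i<a_j .
\end{equation}
So for $j<J$ only the stage $(j,a_j)$ is possible between $t_j+o(1)$ and $t_{j+1}-o(1)$, and beyond $t_J+o(1)$ only $(J,a_J)$ is possible. As $\zeta_s=t_1+o(1)$ and $t_{j+1}-t_j\to\infty$, the claim holds for the complete stages.

Suppose that it fails for $(j,i)$ with $j\ge2$ and $0<i<a_j$. Let $i_-<i<i_+$ be the nearest indices in $\{0,\dots,a_j\}$ for which it holds. Then $I_{j,i_-}$ and $I_{j,i_+}$ have a common endpoint $\tau$, and $\tau=t_j+o(1)$ by \eqref{eq:where}. Thus $f_{i_-}(\tau)=f_{i_+}(\tau)=f(\tau)$. But $f_i(\tau)$ is strictly concave in $i$ by Lemma \ref{lem:split}. So $f_i(\tau)>f(\tau)$, which is impossible. This proves the claim. Together with Theorem \ref{thm:first} and \eqref{eq:where}, it gives (1), (3) and the locations in (2).

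Finally let $I_{j,i}=[\tau,\tau']$ with $j\ge2$ and $0<i<a_j$, and put $g:=f_{i+1}-f_i$. Then $g(\tau')=0$. Since $f_{i-1}(\tau)=f_i(\tau)$, Lemma \ref{lem:split} gives
\[
g(\tau)=f_{i+1}(\tau)-2f_i(\tau)+f_{i-1}(\tau)=-(2+o(1))\,n_jr_j\,\xi(t_j).
\]
Each $f_i$ is a maximum of affine functions of $t$ with slopes $\|W^{j,i}\|^2/2+o(s)$. Hence
\[
g(\tau')-g(\tau)=\big(\tfrac12+o(1)\big)\,n_jr_j^2\,(\tau'-\tau),
\]
and $\tau'-\tau=(4+o(1))\,\xi(t_j)/r_j$. This is the distance stated in (2).
\end{proof}

\begin{rem}
Since $J$ is arbitrary in the irrational case, the number of first order transitions tends to infinity along every sequence for which $q/s$ has an irrational limit, for example along consecutive Fibonacci numbers. For such pairs the theorem does not cover the last steps of the algorithm, in which the squares have bounded size. Nor do we make any claim about the number of transitions when $s$ is small.
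\end{rem}

\end{document}
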